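# Choosing the Bags: Near-Optimal Agnostic Learning from Label Proportions under Multi-Round Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions, the learner sees all features but only the label sums of bags of at least $k$ examples. With random bags, the known guarantees need about $k/\varepsilon^2$ examples to reach excess error $\varepsilon$. The benefit of choosing the bags has been understood only for linear and additive models. We give a distribution-free answer for proper agnostic classification. For halfspaces and polynomial threshold functions of fixed degree on $\mathbb R^d$, the optimal sample size is $\tilde\Theta(\varepsilon^{-2}+k\varepsilon^{-2d/(d+1)})$ for every $k$. For every VC class, bags of any fixed size asymptotically attain the fully supervised rate. When bags are large, the number needed is determined, up to logarithmic factors, by the Kolmogorov widths of the class. Our scheme, BatchSplit, uses one round of disjoint bags. The lower bounds allow any number of adaptive rounds with overlapping bags, provided that the rounds jointly preserve anonymity.

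## 1 Introduction

Learning from label proportions (LLP) allows a model to be trained without access to individual labels. The examples are collected into bags, and the data holder reports one label sum per bag. A minimum bag size $k$ serves as an anonymity requirement. For bags formed at random, the best known bounds exceed the supervised sample size by a factor of about $k$ (Busa-Fekete et al. 2025; Applebaum et al. 2025).

Often, however, the learner may choose the bags after seeing the features. Javanmard, Fahrbach, and Mirrokni (2024) posed the resulting *bag curation* problem: which bags of size at least $k$ give the best model? They treated linear and generalized linear models. To our knowledge, the optimal error has remained unknown for agnostic classification, even for halfplanes.

Requesting new bags for each candidate model is not a solution, since differences of overlapping bags expose single labels. So et al. (2021) identified this leakage in federated learning. They showed that privacy across rounds forces users into batches that always appear together. We use their idea in both directions. We design one batch partition that serves all hypotheses at once, and we derive lower bounds from the rank constraint that batching imposes.

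**Contributions.** Our results are the following.

1. We propose BatchSplit, which forms batches on which every hypothesis is nearly constant and cuts each into two random bags. For every VC class, it attains the supervised rate with bag sizes growing as a power of the sample size.
2. We prove a lower bound for every VC class, valid for all proper learners that satisfy multi-round privacy.
3. We show that the bounds match up to logarithms, for all $k$, for semialgebraic classes on $\mathbb R^d$ that contain the halfspaces. With $n$ examples, aggregation is essentially free exactly when $k\lesssim n^{1/(d+1)}$.
4. For $k\gtrsim\varepsilon^{-2}$, we add bags defined by a few pilot hypotheses and match the lower bound for every VC class, again up to logarithms.

## 2 Related Work

For random bags, Busa-Fekete et al. (2023) constructed unbiased loss estimates, and Li et al. (2024) asked for the optimal dependence on $k$. Busa-Fekete et al. (2025) showed that it is essentially linear under square loss, and Applebaum et al. (2025) treated general losses. Within each batch, our estimator is a version of their centered estimators.

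For chosen bags, Chen et al. (2023) group examples with common feature values to train additive models. Javanmard et al. (2024) group them by the predictions of a previously fitted model. Our guarantees require no model for the labels and no assumption on the feature distribution.

Several of our tools come from other areas. The batches adapt the reweighting method of Chazelle and Welzl (1989). The exponent $(d+1)/(2d)$ is familiar from geometric discrepancy (Alexander 1990; Matoušek, Welzl, and Wernisch 1993). The pilots use a regularized form of the determinant argument of Kiefer and Wolfowitz (1960), and they act as control variates.

Kane et al. (2019) used two-party disjointness to prove an $\tilde\Omega(1/\varepsilon)$ communication bound for agnostic learning, and used discrepancy for upper bounds. Our reduction uses multiparty disjointness, following Alon, Matias, and Szegedy (1999). Its new step is to embed that problem in an arbitrary class through its widths.

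## 3 System Model

### 3.1 Basic Learning Model

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ of VC dimension $v$, satisfying the usual measurability conditions. The examples $(x_j,y_j)$, $j\in[n]$, are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$. The error of $h$ is $\mathrm{err}(h)=(1-\mathbb E[h(x)y])/2$.

The learner sees all features. In each round it chooses a bag $B\subseteq[n]$, possibly using earlier answers, and receives $Y(B)=\sum_{j\in B}y_j$. After finitely many rounds it outputs $\hat h\in\mathcal H$. Thus the learner is *proper*.

We assume $1\le k,v\le n$ and write
$$m=\lfloor n/k\rfloor,\qquad L=\ln(en),\qquad \ell=vL .$$
By Sauer's lemma, $\mathcal H$ has at most $e^\ell$ restrictions to the sample. Constants $c,C>0$ are absolute unless a dependence is stated. The notation $\tilde\Theta$ hides powers of $L$ and constants depending on $\mathcal H$.

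### 3.2 Multi-round Label Aggregation

The *participation matrix* $\mathbf P$ has the indicator vectors of the requested bags as its rows.

**Key Metrics.** We use one constraint, one objective and two complexity measures.

1. **Multi-round Privacy.** Following So et al. (2021), a learner has multi-round privacy $k$ if, in every execution and for every real vector $z$, each nonzero entry of $\mathbf P^\top z$ occurs at least $k$ times.

2. **Minimax Excess Error.** Taking the infimum over such learners,
$$R(n,k)=\inf\ \sup_{\mathcal D}\ \mathbb E\Big[\mathrm{err}(\hat h)-\inf_{h\in\mathcal H}\mathrm{err}(h)\Big].$$
The standard supervised lower bound gives $R(n,k)\ge c/\sqrt n$.

3. **Dual Exponent.** The class has dual exponent $d>1$ if, for some $C_0$, any $t\ge1$ hypotheses induce at most $C_0t^d$ sign patterns on $\mathcal X$. Every VC class has dual exponent $2^{v+1}-1$ (Assouad 1983). Classes on $\mathbb R^d$ defined by boundedly many polynomial inequalities of bounded degree have dual exponent $d$ (see Matoušek 1999, Chapter 5).

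4. **Width.** For a finitely supported distribution $\mu$ on $\mathcal X$, let
$$\rho_\mu(r)=\min_{\dim V\le r}\ \max_{h\in\mathcal H}\ \mathrm{dist}_{L_2(\mu)}(h,V),\qquad \rho(r)=\sup_\mu\rho_\mu(r),$$
where $V$ ranges over linear subspaces of $L_2(\mu)$. This Kolmogorov width is nonincreasing in $r$ and at most $1$.

**Remark 1** (Batch Structure). Disjoint bags of size at least $k$ have multi-round privacy $k$. For the converse, we recall the argument of So et al. A generic $z$ gives distinct nonzero values to distinct nonzero columns of $\mathbf P$. Each nonzero column must therefore occur at least $k$ times, and so
$$\operatorname{rank}\mathbf P\le m. \tag{1}$$

**Remark 2** (Scope of the Privacy Notion). This is an anonymity requirement rather than differential privacy. As always in LLP, a unanimous bag reveals its labels.

### 3.3 Baseline Schemes

**Random Bags.** These give unbiased estimates of each hypothesis's error. Every bag contributes noise, which leads to the rate $m^{-1/2}$.

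**Homogeneous Bags.** Similar examples are grouped, and each label is replaced by its bag mean. Only the bags on which a hypothesis is nonconstant contribute error. These errors are biased, however, and can accumulate.

## 4 Proposed Scheme: BatchSplit

The scheme has two components. The first ensures that few batches contribute error, and the second makes their errors independent and centered.

**Component 1 (Batch partitioning).** For a set $G$ of examples, let $\alpha_G(h)$ be the fraction of $G$ on which $h$ takes its minority value. Give weight $1$ to each restriction of $\mathcal H$ to the sample. The distance between two examples is the weighted fraction of restrictions that separate them.

For $j=\lfloor n/(2k)\rfloor,\dots,1$, perform two steps.

1. Among the unassigned examples, find a ball of smallest radius that is centered at one of them and contains at least $2k$ of them. Form a batch $G$ from $2k$ examples in this ball.
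2. Multiply the weight of each $h$ by $1+\alpha_G(h)$.

Fewer than $2k$ examples remain, and they are discarded.

**Component 2 (Random splitting).** Independently cut each batch $G$ into two uniformly random bags of size $k$. Let $s_G\in\{\pm1\}^G$ record the cut. For $f\in\mathbb R^n$, with mean $\bar f_G$ on $G$, define
$$\hat E(f)=\sum_G\Big[\bar f_G\,Y(G)+\Big(1-\frac1{2k}\Big)(f\cdot s_G)(s_G\cdot y)\Big]. \tag{2}$$
The two bag sums determine both $Y(G)$ and $s_G\cdot y$. The learner outputs a maximizer of $\hat E(h)$ over $\mathcal H$.

**Example 1** ($n=8$, $k=2$). For thresholds on eight sorted points, take the batches $\{1,2,3,4\}$ and $\{5,6,7,8\}$. Any threshold is constant on at least one batch, and (2) recovers that batch's contribution exactly.

**Pilot Bags for Large $k$.** This variant uses the following lemma, proved in Appendix B. Angle brackets and norms refer to $L_2(\mu)$.

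**Lemma 1.** *For every finitely supported $\mu$ and $\lambda>0$, there are $q\ge0$, pilots $h_1,\dots,h_q\in\mathcal H$ and functions $w_1,\dots,w_q$ such that:*

- *(a) Every $h\in\mathcal H$ satisfies $\sum_i\langle h,w_i\rangle^2\le1$. Its residual $g_h=h-\sum_i\langle h,w_i\rangle h_i$ satisfies $\|g_h\|^2\le\lambda$.*
- *(b) For every $i$, $\langle h_i,w_i\rangle\ge1/2$ and $\|w_i\|^2\le1/\lambda$.*
- *(c) For integers $r\ge0$, if $\lambda\ge4\rho_\mu(r)^2$ then $q\le4r$, and if $\lambda<\rho_\mu(r)^2$ then $q>r$.*

Apply the lemma to the empirical feature distribution with $\lambda=4\rho_\mu(m/64)^2+n^{-2}$, so that $q\le m/16$. Independently send each example $j$ to a *pool* with probability $1/2$, or to bag $B_i^\pm$ with probability $(2\pm h_i(x_j))/(8q)$. If $q=0$, examples outside the pool are unused.

If a pilot bag has fewer than $k$ members, request nothing and output any hypothesis. Otherwise, divide the pool arbitrarily into batches of size $2k$, discard the remainder, and apply Component 2. Output a maximizer of
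$$4q\sum_{i=1}^q\langle h,w_i\rangle\big(Y(B_i^+)-Y(B_i^-)\big)+2\hat E(g_h). \tag{3}$$

Both versions use disjoint bags chosen without labels, so both have multi-round privacy $k$.

## 5 Theoretical Results

### 5.1 Guarantees of BatchSplit

**Theorem 1.** *If $\mathcal H$ has dual exponent $d$, then BatchSplit gives*
$$R(n,k)\le C\sqrt{\frac vn}+C'\Big(\sqrt\ell\;m^{-\frac{d+1}{2d}}+\frac\ell m\Big),$$
*where $C'$ depends only on $d$ and $C_0$.*

The proof is in Appendix A.

**Remark 3** (Supervised Rate). For fixed $k$, the second term is $o(n^{-1/2})$. Hence every VC class needs only $Cv/\varepsilon^2$ examples once $\varepsilon$ is small enough in terms of $\mathcal H$ and $k$. The rate remains $O(n^{-1/2})$ for all $k\le n^{1/(d+1)}/\ell$.

**Theorem 2.** *For every VC class, BatchSplit with pilot bags gives*
$$R(n,k)\le C\Big(\frac{\ell\,\rho(m/64)}{\sqrt m}+\sqrt{\frac\ell k}\Big).$$

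The proof is in Appendix B.

### 5.2 Optimality of BatchSplit

**Theorem 3.** *There is an absolute constant $C_*$ such that, for every VC class and $N=\lceil C_*m\ell L\rceil$,*
$$R(n,k)\ge\frac{c\,\rho(N)}{\sqrt{NL}}.$$

The proof is in Appendix C. Combining the three theorems gives two characterizations, proved in Appendix D.

**Corollary 1** (All Bag Sizes). *Let $d\ge2$, and let $\mathcal H$ be a VC class on $\mathbb R^d$ that has dual exponent $d$ and contains the halfspaces. For all $1\le k\le n$,*
$$R(n,k)=\tilde\Theta\Big(n^{-1/2}+(k/n)^{\frac{d+1}{2d}}\Big).$$
*Thus the sample complexity is $\tilde\Theta(\varepsilon^{-2}+k\varepsilon^{-2d/(d+1)})$.*

This covers halfspaces, intersections of a fixed number of halfspaces, and polynomial threshold functions of fixed degree. The exponent depends on the input dimension and not on the number of parameters.

**Corollary 2** (All Classes). *For any VC class, let*
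$$M(\varepsilon)=\min\{r\in\mathbb Z_{\ge1}:\rho(r)\le\varepsilon\sqrt r\}.$$
*If $k\ge C\ell/\varepsilon^2$ and $m\ge C\ell^2M(\varepsilon)$, then $R(n,k)\le\varepsilon$. Conversely, for every $k$, $R(n,k)\le\varepsilon$ requires $m\ge cM(\varepsilon)/\ell^3$. For fixed $v$, the largest value of $M(\varepsilon)$ over classes of VC dimension $v$ is $\Theta(\varepsilon^{-2v/(v+1)})$.*

**Remark 4** (Adaptivity). Theorem 3 uses privacy only through (1). It therefore applies to any $m$ adaptive label sums, whatever their sizes and overlaps. Wherever the bounds match, a single round of disjoint bags is as good as any such strategy, up to logarithms.

**Remark 5** (Limitations). The lower bound requires $\hat h\in\mathcal H$, and improper learners may do better. The dependence on $v$ and $L$ is not sharp. Outside Corollary 1, we do not determine the rate for intermediate bag sizes.

## 6 Conclusion

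Multi-round privacy forces labels into batches, but leaves the learner free to choose them. We showed that this freedom removes the factor $k$ from the leading term for every VC class when $k$ is fixed. We also determined, up to logarithms, the full trade-off for semialgebraic classes containing halfspaces and the number of large bags needed by any VC class.

## Appendices

**Organization.** Appendices A, B and C prove Theorems 1, 2 and 3, respectively. Appendix D proves the corollaries. Besides standard concentration inequalities, we use four published results.

- **(F1) Uniform convergence** (Vershynin 2018, Section 8.3). We have $\mathbb E\sup_{h}|\frac1n\sum_jh(x_j)y_j-\mathbb E[h(x)y]|\le C\sqrt{v/n}$.
- **(F2) Covering** (Haussler 1995). For any $\mu$ and $0<\eta\le1$, $\mathcal H$ contains an $\eta$-net in $L_2(\mu)$ of size at most $(C/\eta^2)^v$.
- **(F3) Packing** (Haussler 1995; Matoušek 1999, Section 5.3). Let $\mathcal H$ have dual exponent $d$. Measure the distance between two points by the fraction of a finite multiset of hypotheses that separates them. For $0<\delta\le1$, a set with pairwise distances above $\delta$ has at most $C_1\delta^{-d}$ points, where $C_1$ depends only on $d$ and $C_0$.
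- **(F4) Disjointness** (Gronemeier 2009; Jayram 2009). Suppose $t\ge2$ players hold sets $A_1,\dots,A_t\subseteq[N]$. The sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. A randomized blackboard protocol that distinguishes these cases with sufficiently small constant error needs $\Omega(N/t)$ bits, even with public coins.

## A Proof of Theorem 1

Write $V_G(f)=\sum_{j\in G}(f_j-\bar f_G)^2$.

**Lemma 2** (Random splitting). *Fix the batches, the labels, $f$ and $\theta\ge1$. With probability at least $1-2e^{-\theta}$,*
$$\Big|\hat E(f)-\sum_G\sum_{j\in G}f_jy_j\Big|\le C\sqrt{k\theta\sum_GV_G(f)}+C\theta\sqrt{k\max_GV_G(f)}.$$

*Proof.* A uniform balanced sign vector satisfies
$$\mathbb E[s_Gs_G^\top]=\frac{2k}{2k-1}\Big(I-\frac{\mathbf 1\mathbf 1^\top}{2k}\Big).$$
Hence the term for $G$ in (2) has mean $\sum_{j\in G}f_jy_j$.

Generate $s_G$ by choosing a uniform perfect matching of $G$ and giving each pair opposite signs at random. Given the matching, $a\cdot s_G$ is a Rademacher sum whose squared coefficients total at most $2\sum_{j\in G}a_j^2$. Since $s_G$ is balanced, $f\cdot s_G=(f-\bar f_G\mathbf 1)\cdot s_G$. Thus $f\cdot s_G$ and $y\cdot s_G$ have subgaussian norms at most $C\sqrt{V_G(f)}$ and $C\sqrt k$.

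Their centered product has subexponential norm at most $C\sqrt{kV_G(f)}$, which does not require independence of the factors. Different batches are independent, so Bernstein's inequality gives the claim (Vershynin 2018, Sections 2.7–2.8). ∎

**Lemma 3** (Batch quality). *Component 1 gives $\sum_G\alpha_G(h)\le C'(m^{1-1/d}+\ell)$ for every $h\in\mathcal H$.*

*Proof.* At step $j$, at least $2kj$ examples remain. Put $\delta_j=\min\{1,(C_1/j)^{1/d}\}$. The weights are rational, so (F3) applies after duplicating hypotheses. A maximal set of remaining examples with pairwise distances above $\delta_j$ therefore has at most $j$ members. Their balls of radius $\delta_j$ cover all remaining examples, so one contains at least $2k$.

The chosen batch thus lies within $\delta_j$ of its center. The quantity $\alpha_G(h)$ is at most the fraction of $G$ that $h$ separates from this center. Its weighted mean is consequently at most $\delta_j$, and the total weight grows by a factor of at most $1+\delta_j$.

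The initial total weight is at most $e^\ell$. Since $1+\alpha\ge2^\alpha$ on $[0,1]$, comparing the final weight of $h$ with the total gives
$$2^{\sum_G\alpha_G(h)}\le\exp\Big(\ell+\sum_j\delta_j\Big).$$
Finally, $\sum_j\delta_j\le C'm^{1-1/d}$ because $d>1$. ∎

*Proof of Theorem 1.* For $h\in\mathcal H$,
$$V_G(h)=8k\,\alpha_G(h)\big(1-\alpha_G(h)\big)\le\min\{8k\,\alpha_G(h),\,2k\}.$$
Condition on the sample. Apply Lemma 2 with $\theta=2\ell$ to all restrictions of $\mathcal H$, and use Lemma 3. The discarded examples contribute at most $2k$. With probability at least $1-1/n$,
$$\frac1n\max_h\Big|\hat E(h)-\sum_{j=1}^nh(x_j)y_j\Big|\le C'\Big(\sqrt\ell\;m^{-\frac{d+1}{2d}}+\frac\ell m\Big).$$
The excess error of a maximizer of $\hat E$ is at most the left side plus the supremum in (F1). The failure event adds at most $1/n$ to its expectation. ∎

## B Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* For a finite list of hypotheses, allowing repetitions and the empty list, define an operator on $L_2(\mu)$ by
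$$Sf=\lambda f+\sum_{i=1}^q\langle h_i,f\rangle h_i.$$
Choose the list to maximize $2^{-q}\det S$. A maximizer exists because $\mathcal H$ has finitely many restrictions to the support of $\mu$, and $\det S$ grows at most polynomially in $q$.

Appending $h$ multiplies the determinant by $1+\langle h,S^{-1}h\rangle$. Deleting $h_i$ multiplies it by $1-\langle h_i,S^{-1}h_i\rangle$. Maximality therefore gives
$$\langle h,S^{-1}h\rangle\le1\quad(h\in\mathcal H),\qquad\langle h_i,S^{-1}h_i\rangle\ge\tfrac12. \tag{4}$$
Set $w_i=S^{-1}h_i$. Expanding $h=SS^{-1}h$ shows that $g_h=\lambda S^{-1}h$ and
$$\langle h,S^{-1}h\rangle=\lambda\|S^{-1}h\|^2+\sum_i\langle h,w_i\rangle^2 .$$
With (4), this proves (a). Taking $h=h_i$ proves (b).

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $S-\lambda I$. The tail $\sum_{j>r}\kappa_j$ equals the minimum of $\sum_i\mathrm{dist}(h_i,V)^2$ over $\dim V\le r$, so it is at most $q\rho_\mu(r)^2$. If $\lambda\ge4\rho_\mu(r)^2$, then
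$$\frac q2\le\sum_i\langle h_i,w_i\rangle=\sum_j\frac{\kappa_j}{\kappa_j+\lambda}\le r+\frac q4,$$
and $q\le4r$. Also, (a) gives $\rho_\mu(q)^2\le\lambda$, which proves the second part of (c). ∎

*Proof of Theorem 2.* We may assume $k\ge8\ell$, as the bound is trivial otherwise. Condition on the sample. Each pilot bag has expected size at least $n/(8q)\ge2k$. By Chernoff's bound, some pilot bag is too small with probability at most $2qe^{-k/4}\le1/n$. We analyze (3) without conditioning on this event and add its probability at the end.

Fix $h$ and write $a_i=\langle h,w_i\rangle$. The examples contribute independently to the first term of (3). The contribution of example $j$ has mean $\sum_ia_ih_i(x_j)y_j$, second moment $8q\sum_ia_i^2\le8q$, and magnitude at most $4q$. By Bernstein's inequality, the total is within $C(\sqrt{nq\ell}+q\ell)$ of its mean, except with probability $2e^{-2\ell}$.

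For the second term, note that $\sum_jg_h(x_j)^2\le n\lambda$. The difference between $2\hat E(g_h)$ and $\sum_jg_h(x_j)y_j$ has three sources.

- Sampling the pool contributes at most $C\sqrt{\ell n\lambda}$, by Hoeffding's inequality.
- Discarding the remainder contributes at most $2\sqrt{2kn\lambda}$, by Cauchy–Schwarz.
- Splitting the batches contributes at most $C\ell\sqrt{kn\lambda}$, by Lemma 2 applied conditionally on the pool.

The first and third bounds each fail with probability at most $2e^{-2\ell}$.

Take a union bound over the restrictions of $\mathcal H$, and use $q\le n/k$. With probability at least $1-C/n$, (3) differs from $\sum_jh(x_j)y_j$ by at most
$$Cn\Big(\sqrt{\ell/k}+\ell\sqrt{\lambda/m}\Big)$$
for all $h$. Here $\sqrt\lambda\le2\rho(m/64)+1/n$. Conclude with (F1) as in Appendix A. The terms $\ell/n$ and $\sqrt{v/n}$ are both at most $\sqrt{\ell/k}$. ∎

## C Proof of Theorem 3

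If $\rho(N)<n^{-1/2}$, the supervised lower bound suffices. Otherwise, put $\lambda=\rho(N)^2/4\ge1/(4n)$, and choose $\mu$ with $\rho_\mu(N)^2>\lambda$. Lemma 1 gives more than $N$ pilots, of which we keep the first $N$. Define
$$W(x)=\Big(\sum_{i\le N}w_i(x)^2\Big)^{1/2},\qquad Z=\mathbb E_\mu W,\qquad\nu(x)=\frac{W(x)\mu(x)}Z.$$
By Lemma 1(b), $0<Z\le\sqrt{N/\lambda}$. Let
$$\Lambda=\ln(enN),\qquad\tau=C_2\sqrt\Lambda,\qquad t=\lceil C_2\sqrt{v\Lambda}\rceil,$$
where $C_2$ is a large constant independent of $C_*$.

Suppose that a learner satisfying (1) has expected excess error at most $1/(40\tau Z)$ on every distribution. We use it to solve the problem in (F4).

**First Part (The distribution).** Draw independent uniform public signs $\sigma_1,\dots,\sigma_N$. Player $p$ forms
$$u_p=\sum_{i\in A_p}\sigma_iw_i$$
and clips it pointwise to $[-\tau W,\tau W]$, obtaining $\tilde u_p$.

To generate an example, publicly draw $x\sim\nu$ and an independent uniform player $p$. That player privately draws $y\in\{\pm1\}$ with mean $\tilde u_p(x)/(\tau W(x))$. Given the signs, repeating this produces independent examples from a distribution $\mathcal D_\sigma$, and
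$$\Gamma(h):=\tau Z\,\mathbb E_{\mathcal D_\sigma}[h(x)y]=\Big\langle h,\frac1t\sum_p\tilde u_p\Big\rangle .$$

The players run the learner with public coins, giving it only the features and the requested sums. A query in the span of earlier queries needs no communication. For any other query, each player announces the sum of the labels that it holds in the bag. By (1), the simulation costs $O(tmL)$ bits.

**Second Part (Recovering the common element).** Suppose $i^*$ belongs to all sets, and let $A=\bigcup_pA_p\setminus\{i^*\}$. The promise gives
$$\Big\langle h,\frac1t\sum_pu_p\Big\rangle=\sigma_{i^*}\langle h,w_{i^*}\rangle+\frac{X_h}t,\qquad X_h=\sum_{i\in A}\sigma_i\langle h,w_i\rangle .$$
By Lemma 1(a), each $X_h$ is subgaussian with variance proxy $1$. By Lemma 1(b), $|X_h-X_{h'}|\le1$ whenever $\|h-h'\|\le\sqrt\lambda/N$. Fact (F2) supplies a net at this scale of size at most $e^{Cv\Lambda}$. Hence
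$$\mathbb E\sup_h|X_h|\le1+C\sqrt{v\Lambda}\le10^{-4}t.$$

Where $W(x)>0$, the ratio $u_p(x)/W(x)$ is also subgaussian with variance proxy $1$. Where $W(x)=0$, we have $u_p(x)=0$. Since $Z\le2\sqrt{nN}$,
$$\mathbb E\|u_p-\tilde u_p\|_{L_1(\mu)}\le Z\int_\tau^\infty2e^{-z^2/2}\,dz\le10^{-4}.$$
By Markov's inequality, with probability at least $0.49$ over the signs, we have both $\sigma_{i^*}=1$ and
$$\sup_h\big|\Gamma(h)-\langle h,w_{i^*}\rangle\big|\le0.02 .$$

Fix such signs. Taking $h=h_{i^*}$ gives $\sup_h\Gamma(h)\ge0.48$. The gap $\sup_h\Gamma(h)-\Gamma(\hat h)$ is $2\tau Z$ times the excess error. It is nonnegative and has mean at most $1/20$, so it is at most $0.1$ with probability at least $1/2$. In that event,
$$\langle\hat h,w_{i^*}\rangle\ge0.36>1/3 .$$

Because $\hat h\in\mathcal H$, Lemma 1(a) allows at most eight indices $i$ with $\langle\hat h,w_i\rangle>1/3$. Using at most $8t$ further bits, the players test whether one of them belongs to all sets. They find $i^*$ with probability at least $0.24$, and they never report a common element for disjoint sets.

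**Third Part (The contradiction).** A constant number of repetitions gives the error probability required by (F4). Therefore $N/t\le CtmL$, which implies $N\le Cmv\Lambda L$.

Since $N=\lceil C_*mvL^2\rceil$ and $m,v\le n$, we have $\Lambda\le\ln(2C_*)+5L$. It follows that $C_*\le C(\ln(2C_*)+5)$, which is false for large $C_*$. No such learner exists, and so
$$R(n,k)\ge\frac1{40\tau Z}\ge\frac{c\,\rho(N)}{\sqrt{NL}}.\qquad∎$$

## D Proofs of the Corollaries

The next lemma rests on a known inequality for distance matrices (Alexander 1990; Ball 1992), whose short proof we include.

**Lemma 4.** *For $d,r\ge1$, the halfspaces in $\mathbb R^d$ satisfy $\rho(r)\ge c_d\,r^{-1/(2d)}$.*

*Proof.* Constants in this proof may depend on $d$. Put $b=\lceil(2r+2)^{1/d}\rceil$ and $\eta=1/(b\sqrt d)$. Let $\mu$ be uniform on the grid $\eta\{0,\dots,b-1\}^d$, which lies in the unit ball.

Draw $h(x)=\operatorname{sign}(\omega\cdot x-\beta)$, with $\omega$ uniform on the unit sphere and $\beta$ uniform on $[-1,1]$. Then
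$$K_{xx'}:=\mathbb E[h(x)h(x')]=1-c\,|x-x'|.$$
Let $Q_s$ be the positive semidefinite matrix with entries $e^{-s|x-x'|^2}$. The identity $|z|=c\int_0^\infty(1-e^{-s|z|^2})s^{-3/2}\,ds$ shows that, for a vector $a$ with zero sum,
$$a^\top Ka=c\int_0^\infty a^\top Q_sa\;s^{-3/2}\,ds.$$
For $s\ge C/\eta^2$, the off-diagonal entries in each row of $Q_s$ sum to at most $1/2$, so $Q_s\succeq I/2$. Hence $a^\top Ka\ge c\eta|a|^2$.

Now let $\dim V\le r$. The zero-sum vectors orthogonal to $V$ form a space of dimension at least $b^d-r-1\ge b^d/2$. Summing over a Euclidean orthonormal basis of this space,
$$\mathbb E\,\mathrm{dist}_{L_2(\mu)}(h,V)^2\ge b^{-d}\sum_aa^\top Ka\ge c\eta/2 .$$
Since $\eta\ge cr^{-1/d}$, the lemma follows. ∎

*Proof of Corollary 1.* Theorem 1 gives the upper bound. Enlarging a class cannot decrease its widths, so Lemma 4 and Theorem 3 give
$$R(n,k)\ge c_d\,L^{-1/2}N^{-\frac{d+1}{2d}},\qquad N=O(mvL^2).$$
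Combining this with $R(n,k)\ge c/\sqrt n$ completes the proof. ∎

*Proof of Corollary 2.* Write $M=M(\varepsilon)$. If $m\ge64M$, then $\rho(m/64)\le\varepsilon\sqrt M$. The first claim now follows from Theorem 2.

If $R(n,k)\le\varepsilon$, Theorem 3 gives $\rho(N)\le C\varepsilon\sqrt{NL}$, where we may take $C\ge1$. For $r=\lceil C^2NL\rceil\ge N$, we obtain $\rho(r)\le\rho(N)\le\varepsilon\sqrt r$. Thus $M\le r=O(m\ell^3)$.

Finally, taking the span of a net in (F2) gives $\rho(r)\le Cr^{-1/(2v)}$, and hence $M=O(\varepsilon^{-2v/(v+1)})$. For the reverse bound, consider the halfspaces lying below nonvertical hyperplanes in $\mathbb R^v$, a class of VC dimension $v$. Almost surely, the random halfspace in Lemma 4 or its negation agrees on the grid with a member of this class. Negation preserves distance to a subspace, so the class has $\rho(r)\ge c_vr^{-1/(2v)}$. Therefore $M=\Omega(\varepsilon^{-2v/(v+1)})$. ∎
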